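# How closely can a developing population be tracked? Minimax rates for abilities that change at bounded speed

Claude

*Autonomous unpublished manuscript*

Adaptive learning systems are used to follow the distribution of abilities in a population. A long window of responses lags behind the learners, while a short window reveals only a few moments of the distribution. We determine, up to constant factors, the smallest worst-case error that any method can achieve. Suppose that $N$ learners have $M$ bounded abilities, answer calibrated multidimensional logistic items, and have each given at least a constant multiple of $1/v$ responses. Their trajectories are arbitrary, except that they move by at most $v\le1$ per response and do not react to the responses. The minimax Wasserstein error for the current ability distribution, over all estimators and all adaptive item selection rules, is of order
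$$v+\frac{v^{1/3}}{\log^{2/3}(e+Nv^{M/3})}.$$
For one learner this is $v^{1/3}$. As $N\to\infty$ it falls to $v$, the change during a single response. The rate is attained by combining urns of geometrically increasing size, and $v$ need not be known if $Nv^{M/3}\ge1$. Means and covariances can be tracked with error of order $v+(v/N)^{1/3}$. We also show that a single window of responses to one item leaves an error of order at least $v^{1/2}$. If abilities may react to the responses and each item is determined by the learner's own history, the population gains at most a logarithmic factor over one learner.

## 1. Introduction

Many questions asked of adaptive learning systems (ALSs) concern groups of learners. Teachers want to know how many pupils are falling behind, and researchers want to know whether individual differences widen and whether abilities become more strongly related with age. These are questions about the current distribution of abilities. Answering them with a growth model is risky, because the form of the growth is usually the thing under study.

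Rating systems avoid growth models. The best known is that of Elo (1978). The Urnings algorithm (Bolsinova *et al.*, 2022b) adds a known error distribution: when ability is stable, the number of green balls in a learner's urn is essentially binomial. Bolsinova *et al.* (2022a) extended the algorithm to several abilities and proposed to track a population by fitting a logit-normal mixture of binomials to the urn counts. In their simulations, large urns made the estimates lag and small urns made them noisy. They raised the problem of adapting the urn size to the data. A more basic question was also left open: how closely can a developing population be tracked at all, if neither normality nor a growth curve is assumed?

Two lines of theory address parts of this question. The first concerns individual ratings. Olesker-Taylor and Zanetti (2024) analysed Elo ratings for fixed skills, and Zanetti (2026) obtained tracking guarantees for evolving skills. The second concerns populations that do not change, and goes back to work on true-score distributions (Lord, 1969). With $n$ responses from each of sufficiently many persons, the optimal Wasserstein error is of order $1/n$ (Tian, Kong, & Valiant, 2017). With $N$ persons, and $n$ at most a small power of $N$, it is of order $1/n+1/\sqrt{n\log N}$ (Vinayak, Kong, Valiant, & Kakade, 2019). The allocation of a response budget over such persons has also been studied (*Replication counts*, 2027).

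If abilities move by $v$ per response, applying these static methods to the last $n$ responses adds a lag of $nv$. The best $n$ then gives an error of about $\sqrt v+(v/\log N)^{1/3}$. In this paper we show that the optimum is smaller: the square root becomes a first power, and the exponent of the logarithm doubles. The reason is that old responses can supply the moments that a short window lacks, while their lag is cancelled by newer responses.

Several of our tools are standard. We estimate polynomials without bias and prove lower bounds by matching moments (Cai & Low, 2011; Lepski, Nemirovski, & Spokoiny, 1999), we expand around a pilot estimate (Han, Jiao, & Weissman, 2018), and we bound the Wasserstein distance by weighted Fourier errors (cf. Musco, Musco, Rosenblatt, & Singh, 2025). The step that is new, as far as we know, is a product that telescopes across time scales. We analyse it with the Grace–Walsh–Szegő theorem, which lets us treat all responses in an urn as if they shared one *complex* success probability.

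Section 2 presents the algorithm and its optimality. Section 3 shows what is lost with a single window, and what is lost when development reacts to the responses. All proofs are in the appendices.

## 2. Methods

### 2.1. Model and tracking error

Time is counted backwards. Learner $i\in\{1,\dots,N\}$ has given $T$ responses and had ability vector $\theta_i(t)\in\mathbb R^M$ at the $t$th most recent one. The current ability is $\theta_i(0)$. If item $j$ is presented then, given all earlier responses,
$$\Pr(\text{correct})=\sigma\big(w_j^{\top}\theta_i(t)-b_j\big),\qquad \sigma(u)=\frac1{1+e^{-u}}.\tag{1}$$
The item parameters are known. The weights are real vectors with $1/\bar w\le|w_j|\le\bar w$, where $|\cdot|$ is the Euclidean norm. The bank may have any size. It must contain $M$ items with linearly independent weights, which we number $1,\dots,M$ and call *reference items*. Within-item multidimensionality is allowed.

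The trajectories are fixed and unknown. We assume only that
$$\theta_i(t)\in[-B,B]^M,\qquad |\theta_i(t)-\theta_i(s)|\le v\,|t-s|^{\alpha},\tag{2}$$
where $0<v\le1$ and $0<\alpha\le1$. The case $\alpha=1$ is a bound on speed, and smaller values allow rougher development.

A *procedure* consists of an item selection rule and an estimator. Both may be randomized, and selection may use all earlier responses of all learners. The target is the distribution $G$ that gives mass $1/N$ to each $\theta_i(0)$. The error of an estimate $\hat G$ is the Wasserstein distance
$$W_1(\hat G,G)=\sup_{f\ 1\text{-Lipschitz}}\Big|\int f\,d\hat G-\int f\,dG\Big|.$$
Throughout, $c$ and $C$ denote positive constants that depend only on $M,\alpha,B,\bar w$ and the reference items. We write
$$h=v^{1/(1+2\alpha)},\qquad \beta=\frac{1+\alpha}{1+2\alpha},\qquad \lambda=\log(e+Nh^M),\qquad \varepsilon=v+h\lambda^{-\beta}.\tag{3}$$

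### 2.2. Multiscale urn algorithm

The reference items are presented in rotation. Let $x_{im}=\sigma(w_m^\top\theta_i(0)-b_m)$. The map $\theta_i(0)\mapsto x_i$ is bi-Lipschitz from $[-B,B]^M$ onto a compact set $\mathcal X\subset(0,1)^M$, so it suffices to estimate the distribution of the $x_i$. Let $Y_{ims}$ be the $s$th most recent response of learner $i$ to reference item $m$. These variables are independent, and
$$|\mathbb E Y_{ims}-x_{im}|\le C_0vs^{\alpha}\tag{4}$$
for a constant $C_0$.

The algorithm has integer tuning parameters $n_0$, $K$ and $A$, whose values are given in Appendix A. Put
$$n_k=2^kn_0,\qquad d_k=\lceil A2^{\alpha k}\rceil,\qquad \Omega=\frac1{vn_0^\alpha},\qquad Q_d(u)=\sum_{j=0}^d\frac{u^j}{j!}.$$

*Step 1.* For each learner and reference item, keep urns $k=0,\dots,K+1$. Urn $k$ holds $n_k$ of the $4n_k$ most recent responses, chosen by position only, and no response is in two urns. Let $R_k$ be the number correct in urn $k$. The largest urn gives a pilot estimate $z=R_{K+1}/n_{K+1}$.

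*Step 2.* For each integer $\omega$ with $|\omega|\le\Omega$, form the following polynomial in $y_0,\dots,y_K$, where $y_{K+1}=z$:
$$P_\omega(y)=e^{\mathrm i\omega z}\prod_{k=0}^{K}Q_{d_k}\big(\mathrm i\omega(y_k-y_{k+1})\big).\tag{5}$$
Expand it, and replace every power $y_k^j$ by $\binom{R_k}{j}\big/\binom{n_k}{j}$. Call the result $H_{im}(\omega)$.

*Step 3.* For $\omega\in\mathbb Z^M$ with $|\omega|_\infty\le\Omega$, compute
$$\hat\varphi(\omega)=\frac1N\sum_{i=1}^N\prod_{m=1}^MH_{im}(\omega_m).$$
Let $\mathcal F$ be the class of 1-Lipschitz functions on $\mathbb R^M$ with period $2\pi$ in each variable. For $f\in\mathcal F$ with Fourier coefficients $\hat f(\omega)$, put
$$\Lambda(f)=\sum_{|\omega|_\infty\le\Omega}\kappa_\omega\hat f(\omega)\hat\varphi(\omega),$$
where the $\kappa_\omega$ are the Jackson multipliers described in Appendix A. Choose a distribution $F$ on $\mathcal X$ that minimizes $\sup_{f\in\mathcal F}|\int f\,dF-\Lambda(f)|$, and transform it to the ability scale.

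If $Nh^M<1$, the population is too sparse to help. In that case we estimate each $x_{im}$ by the mean of the last $\lceil h^{-2}\rceil$ responses, project onto $\mathcal X$, and use the empirical distribution.

To see why the algorithm works, replace each $Q_d$ in equation (5) by the exponential function. The product collapses to $e^{\mathrm i\omega y_0}$, which involves only the newest urn. Consecutive urns have similar success probabilities, so a low degree suffices to approximate each factor. Each urn therefore supplies only as many moments as its size allows, and the lag is that of the smallest urn.

Little storage is needed. At level $k$, cut the response stream into blocks of length $n_k$, and keep the totals of the running block and the last three complete ones (cf. Datar, Gionis, Indyk, & Motwani, 2002). The oldest of these lies within positions $2n_k+1,\dots,4n_k$ and serves as urn $k$. With our tuning there are $O(\log\log N)$ levels as $N$ grows.

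### 2.3. Tracking the population distribution

Theorem 1 is the main result. The upper bound is proved in Appendix A and the lower bound in Appendix B.

**Theorem 1.** *Under equations (1) and (2), for all $N\ge1$, $0<v\le1$ and $T\ge Cv^{-2/(1+\alpha)}$,*
$$c\,\varepsilon\ \le\ \inf_{\text{procedures}}\ \sup_{\text{trajectories}}\ \mathbb E\,W_1(\hat G,G)\ \le\ C\,\varepsilon.\tag{6}$$
*The upper bound is attained by the algorithm of Section 2.2. The lower bound holds for every $T$.*

For $N=1$ the theorem gives the classical rate $h$ for estimating a Hölder function at a point (Tsybakov, 2009). The population begins to help when there is more than one learner per cube of side $h$. As $N\to\infty$ the error falls to order $v$, the amount by which ability can change after the last response. Adaptive item selection cannot improve the order of the error.

The upper bound uses only independence and inequality (4). The reference items may therefore make up any fixed, regularly spaced share of the items, at the cost of a larger constant. The trajectories may also be random and depend on the remaining practice. It is enough that, given the trajectories, the reference responses are independent and follow equation (1).

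### 2.4. Choosing the urn sizes from the data

The tuning depends on $v$, which is rarely known. A population that is not sparse can supply the tuning itself, at the cost of a constant factor (see Appendix C).

**Theorem 2.** *Fix $\alpha$. There is a procedure that does not depend on $v$ and satisfies $\mathbb E\,W_1(\hat G,G)\le C\varepsilon$ under equations (1) and (2), for every $v\in(0,1]$ with $Nh^M\ge1$ and $T\ge Cv^{-2/(1+\alpha)}$.*

### 2.5. Tracking means, variances and correlations

For smooth summaries the gain from the population is a power of $N$ (see Appendix D).

**Theorem 3.** *Let $\psi:\mathbb R^M\to\mathbb R$ be three times continuously differentiable and not constant on $[-B,B]^M$. Under equations (1) and (2), with $T\ge Ch^{-2}$, the minimax root mean squared error for $\int\psi\,dG$ is of order*
$$v+hN^{-\alpha/(1+2\alpha)},\tag{7}$$
*with constants that also depend on $\psi$.*

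Taking $\psi(\theta)=\theta_m$ and $\psi(\theta)=\theta_m\theta_{m'}$ shows that means and covariances on the logit scale can be estimated at this rate. The same holds for correlations when the variances are bounded away from zero. No normality is needed. For $\alpha=1$, the error is of order $v$ as soon as $N\ge v^{-2}$.

### 2.6. Uncertainty of individual ratings

The binomial distribution of an urning describes its error when ability is stable. During development, the distribution of the errors across learners can be estimated instead, for any rating system.

**Corollary 1.** *Assume equations (1) and (2). Suppose reference item $m$ is presented at every $g$th response and $T\ge Cv^{-2/(1+\alpha)}$, where constants may depend on $g$. Let $r_1,\dots,r_N\in[0,1]$ be ratings that are jointly independent of these reference responses. Then the empirical distribution $F$ of the errors $x_{im}-r_i$ has an estimator with $\mathbb E\,W_1(\hat F,F)\le C\varepsilon_1$, where $\varepsilon_1=v+h\log^{-\beta}(e+Nh)$.*

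The proof is at the end of Appendix A. To obtain intervals, choose $q$ with $\hat F([-q,q])\ge1-\gamma$. For any $s>0$, the proportion of learners with $|x_{im}-r_i|>q+s$ is then at most $\gamma+W_1(\hat F,F)/s$. Take $s=\sqrt{h\varepsilon_1}$. As $v\to0$ and $Nh\to\infty$, the expected proportion of learners covered is at least $1-\gamma-o(1)$, and the added margin $s$ is negligible compared with $h$.

## 3. Limits of population tracking

### 3.1. Part 1: A single window

The first result shows that one window cannot attain the rate of Theorem 1, however its counts are analysed. Both theorems of this section are proved in Appendix E.

**Theorem 4.** *Let $M=1$ and let one item be presented throughout. Fix $n\le T$. Under equations (1) and (2), every estimator that uses only each learner's number correct among the last $n$ responses has worst-case expected error at least $cv^{1/(1+\alpha)}$, for all $N$ and $n$.*

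### 3.2. Part 2: Development that reacts to the responses

Call development *reactive* if $\theta_i(t)$ may be a function of a private random variable and of the learner's own earlier responses. Condition (2) must still hold for every realization, and equation (1) holds given the private variable and the earlier responses.

**Theorem 5.** *Suppose each item is a deterministic function of the learner's own response history. Under reactive development, every estimator has worst-case expected error at least*
$$c\,h\log^{-\beta}(e/v),\tag{8}$$
*for all $N$ and $T$. An error of at most $Ch$ is attainable if the reference items are presented in rotation and $T\ge Ch^{-2}$.*

Thus a small dependence of learning on the measured responses can remove all but a logarithmic part of the population's advantage. Table 1 collects the results.

**Table 1.** Order of the smallest worst-case error when abilities move by at most $v$ per response

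| Problem | $N$ learners | $N\to\infty$ |
|---|---|---|
| One learner's ability | $v^{1/3}$ | $v^{1/3}$ |
| Distribution | $v+v^{1/3}\log^{-2/3}(e+Nv^{M/3})$ | $v$ |
| Smooth average | $v+(v/N)^{1/3}$ | $v$ |
| Distribution, one window (Theorem 4) | at least $v^{1/2}$ | at least $v^{1/2}$ |
| Distribution, reactive (Theorem 5) | between $v^{1/3}\log^{-2/3}(e/v)$ and $v^{1/3}$ | the same bounds |

## 4. Discussion

We have determined the order of the error with which the distribution of several abilities can be tracked when only their range and rate of change are restricted. The compromise between lag and precision that governs a single window is not binding for a population. Urns of several sizes together have the resolution of a long window and the lag of a short one.

The results suggest two principles for the design of an ALS. First, counts should be stored at several time scales. Second, the system should include a stream of reference items whose outcomes do not influence learning, which argues against using them for feedback or item selection. On the scale of the success probabilities $x_{im}$, the algorithm needs only independence and inequality (4). The reference items then need no calibration, and each can be replaced by random draws from a fixed pool.

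There are several limitations. The results concern orders of magnitude: the constants have not been optimized, they depend on $M$, and we have not studied numerical performance. For the whole distribution the gain grows only logarithmically in $N$, so the limit $v$ describes what the data identify rather than what a realistic system will reach. The gain in Theorem 3 is much faster. Condition (2) must hold for every learner. Theorem 4 concerns window counts, and we have not proved its analogue for the Urnings chain itself. Finally, a logarithmic gap remains in Theorem 5.

## Appendix A: Proof of the upper bound in Theorem 1

We use four classical facts.

* **Grace–Walsh–Szegő theorem** (Rahman & Schmeisser, 2002, Section 3.4). Let $F$ be a complex polynomial in $n$ variables that is symmetric and affine in each variable. If $p_1,\dots,p_n$ lie in a closed disc, then $F(p_1,\dots,p_n)=F(\zeta,\dots,\zeta)$ for some $\zeta$ in that disc.
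* **Bernstein's inequality** (DeVore & Lorentz, 1993). Let $\mathcal T$ be the space of complex trigonometric polynomials of degree at most $\Omega$ in each variable, with the supremum norm on $\mathbb R^M$. Each partial derivative $\partial_m$ has operator norm at most $\Omega$ on $\mathcal T$.
* **Jackson kernels** (DeVore & Lorentz, 1993; take a product over coordinates). The space $\mathcal T$ contains a probability density on $[-\pi,\pi]^M$ with first absolute moment at most $C/\Omega$. Convolution with it multiplies Fourier coefficients by numbers $\kappa_\omega$ with $|\kappa_\omega|\le1$. It maps $f\in\mathcal F$ to a 1-Lipschitz $g\in\mathcal T$ with $\|f-g\|_\infty\le C/\Omega$.
* **Bonami's inequality** (O'Donnell, 2014, Chapter 9). A real multilinear polynomial of degree $l$ in independent random signs satisfies $\|F\|_4\le3^{l/2}\|F\|_2$.

If $Nh^M<1$, then $\varepsilon\ge ch$. With $n=\lceil h^{-2}\rceil$, the moving average has expected error at most $C(vn^\alpha+n^{-1/2})\le Ch$ for each learner, which proves the bound. From now on assume $Nh^M\ge1$.

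### A.1. Tuning

Put $C_1=4^\alpha C_0$ and $A=\lceil(9C_1+2)/\log2\rceil$. Write $L=2^{\alpha K}$. The integer $K\ge0$ is chosen in A.4, subject to $L\le v^{-2\alpha/(1+\alpha)}$. This restriction implies $h^{-2}L^{-\beta/\alpha}\ge1$. Take
$$n_0=\max\{4A,\ \lceil h^{-2}L^{-\beta/\alpha}\rceil\}.$$
Using $v=h^{1+2\alpha}$ and $n_K=n_0L^{1/\alpha}$, we obtain
$$hL^{-\beta}\le\Omega^{-1}\le ChL^{-\beta},\qquad \Omega^2\le n_KL,\qquad n_K\le Cv^{-2/(1+\alpha)}.\tag{9}$$
The last inequality shows that the history is long enough to fill the urns. The degree of $P_\omega$ in $y_k$ is at most $2d_k\le4A2^k\le n_k$, so Step 2 is well defined.

Fix a learner and drop the index $i$. By inequality (4), every response in urn $k$ of item $m$ has mean within
$$\delta_k=C_12^{\alpha k}/\Omega$$
of $x_m$. Hoeffding's lemma and (9) give, for $a>0$,
$$\mathbb E\,e^{a\Omega|z_m-x_m|}\le2\exp\{(2aC_1+a^2/16)L\}.\tag{10}$$

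The ratio $\binom{R_k}j/\binom{n_k}j$ is the average of all products of $j$ distinct responses in urn $k$. Step 2 therefore evaluates, at the observed responses, the unique polynomial that is affine in each response, is symmetric within each urn, and equals $P_\omega(y)$ when all arguments in urn $k$ equal $y_k$.

### A.2. Bias

**Lemma 1.** *If $g(x)=\sum_\omega g_\omega e^{\mathrm i\omega^\top x}\in\mathcal T$ is 1-Lipschitz, then*
$$\Big|\mathbb E\sum_\omega g_\omega\prod_mH_m(\omega_m)-g(x)\Big|\le C/\Omega.$$

*Proof.* Condition on the pilots $z=(z_1,\dots,z_M)$. The statistic is affine in each of the remaining independent responses, so its conditional expectation is obtained by substituting their means. Apply the Grace–Walsh–Szegő theorem to one urn after another. This gives complex numbers $\zeta_{mk}$ with $|\zeta_{mk}-x_m|\le\delta_k$, for $0\le k\le K$, such that the conditional expectation equals
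$$\sum_\omega g_\omega\prod_mP_{\omega_m}(\zeta_{m0},\dots,\zeta_{mK})=\Big[\prod_{m,k}Q_{d_k}(u_{mk}\partial_m)\,g\Big](z).$$
Here $u_{mk}=\zeta_{mk}-\zeta_{m,k+1}$ and $\zeta_{m,K+1}=z_m$.

On $\mathcal T$, the operator $e^{u\partial_m}$ is translation by the complex number $u$ in coordinate $m$. Since $\sum_ku_{mk}=\zeta_{m0}-z_m$, the last expression equals
$$\Big[\prod_me^{(\zeta_{m0}-x_m)\partial_m}\prod_{m,k}e^{-u_{mk}\partial_m}Q_{d_k}(u_{mk}\partial_m)\,g\Big](x).\tag{11}$$

We now show that each factor in (11) has the form $1+D\partial_m$, where $D$ is a power series in $\partial_m$ with $\|D\|\le\eta/\Omega$ for a suitable $\eta$. For the first $M$ factors, Bernstein's inequality allows $\eta=e^{C_1}-1$. For the others we use
$$e^{-u}Q_d(u)=1-\frac{u^{d+1}}{d!}\int_0^1t^de^{-tu}\,dt.$$
Since $e^aa^{d+1}/(d+1)!\le2^{-d}e^{3a}$ for $a\ge0$, we can take
$$\eta_{mk}=2^{-d_k}e^{3\Omega|u_{mk}|}.$$
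The factors commute and $\|\partial_mg\|_\infty\le1$. Multiplying out, we find that (11) differs from $g(x)$ by at most
$$\Omega^{-1}e^{MC_1}\prod_{m,k}(1+\eta_{mk}).$$

For $k<K$ we have $\Omega|u_{mk}|\le3C_12^{\alpha k}$. By the choice of $A$, $\eta_{mk}\le\exp(-2\cdot2^{\alpha k})$, which is summable in $k$. For $k=K$,
$$\eta_{mK}\le2^{-AL}\exp(3C_1L+3\Omega|z_m-x_m|).$$
These upper bounds are independent across $m$, and by (10) each has expectation at most 1. Averaging over $z$ completes the proof. ∎

### A.3. Fluctuations

**Lemma 2.** *For $|\omega|_\infty\le\Omega$,*
$$\Big\|e^{-\mathrm i\omega^\top x}\prod_mH_m(\omega_m)-1\Big\|_4\le\frac{|\omega|}{\Omega}\,e^{CL}.$$

*Proof.* Consider one item and drop the index $m$. By the uniqueness noted in A.1, Step 2 replaces $(y_k-x)^j$ by the average $U_{kj}$ of $\prod_{s\in I}(Y_s-x)$ over the $j$-element subsets $I$ of urn $k$.

Expand $U_{kj}$ in the centred responses $Y_s-\mathbb EY_s$. Each coefficient of degree $l$ is at most $\binom jl\delta_k^{j-l}/\binom{n_k}l$ in absolute value. The fourth power of a multilinear polynomial is convex in each variable. Replacing centred variables in $[-1,1]$ by random signs therefore cannot decrease its expectation. Bonami's inequality and $\binom nl\ge(n/l)^l$ now give, for $j\le2d_k$,
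$$\|U_{kj}\|_4\le\sum_{l=0}^j\binom jl\delta_k^{j-l}\Big(\frac{3j}{n_k}\Big)^{l/2}\le\rho_k^j,\qquad\rho_k=\delta_k+\sqrt{6d_k/n_k}.$$
By (9), $\Omega\rho_k\le CL2^{(K-k)/2}$ for $k\le K$. Put $\rho_{K+1}=|z-x|$.

Expand $e^{-\mathrm i\omega x}P_\omega$ in powers of $\omega$, of the $y_k-x$ and of $z-x$. The urns are independent, so the norms of their factors multiply. Conditionally on $z$, the $L^4$ norm of $e^{-\mathrm i\omega x}H(\omega)-1$ is thus at most $\Phi(|\omega|)-1$, where
$$\Phi(s)=e^{s|z-x|}\prod_{k=0}^KQ_{d_k}\big(s(\rho_k+\rho_{k+1})\big).$$
The function $\Phi$ is convex on $[0,\infty)$ with $\Phi(0)=1$, so $\Phi(|\omega|)-1\le(|\omega|/\Omega)\Phi(\Omega)$.

For $u\ge0$ and $b\ge1$ we have $Q_d(u)\le b^de^{u/b}$. Use $b=2^{K-k}$ in the $k$th factor, and note that $d_k\le2AL2^{-\alpha(K-k)}$. Then
$$\log\Phi(\Omega)\le2\Omega|z-x|+CL\sum_{j\ge0}\big(j2^{-\alpha j}+2^{-j/2}\big)\le2\Omega|z-x|+CL.$$
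Inequality (10) proves the lemma for one item. For independent variables $\Delta_m$ we have $\|\prod_m(1+\Delta_m)-1\|_4\le\prod_m(1+\|\Delta_m\|_4)-1$, which gives the general case. ∎

### A.4. Conclusion

Define
$$S^2=\sum_{0<|\omega|_\infty\le\Omega}|\omega|^{-2}\,|\hat\varphi(\omega)-\mathbb E\hat\varphi(\omega)|^2.$$
For $f\in\mathcal F$, Parseval's identity gives $\sum|\omega|^2|\hat f(\omega)|^2\le1$. Since $\hat\varphi(0)=1$, the Cauchy–Schwarz inequality yields $|\Lambda(f)-\mathbb E\Lambda(f)|\le S$. By Lemma 1 and the Jackson approximation,
$$\Big|\mathbb E\Lambda(f)-\frac1N\sum_if(x_i)\Big|\le C/\Omega.$$
Every 1-Lipschitz function on a subset of $[-1,1]^M$ extends to a member of $\mathcal F$, because the Euclidean and periodic distances agree there. The minimization in Step 3 and the triangle inequality therefore give
$$W_1(\hat G,G)\le C(\Omega^{-1}+S).\tag{12}$$

The sum defining $S^2$ has at most $(3\Omega)^M$ terms. By Lemma 2 and independence of the learners, each term has $L^2$ norm at most $e^{CL}/(N\Omega^2)$. Since $\Omega\le L/h$, there is a constant $C_2$, not depending on $K$, such that
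$$\|\Omega S\|_4^2\le\frac{e^{C_2L}}{Nh^M}.$$
Choose the largest $K\ge0$ for which
$$L=2^{\alpha K}\le\max\big\{1,\ \min\{\lambda/(4C_2),\ v^{-2\alpha/(1+\alpha)}\}\big\}.$$
Then $e^{C_2L}\le C(Nh^M)^{1/4}$. Also $hL^{-\beta}\le C\varepsilon$, because $h\,v^{2\alpha\beta/(1+\alpha)}=v$. Hence
$$\Omega^{-1}\le C\varepsilon,\qquad\mathbb E(\Omega S)^4\le C(Nh^M)^{-3/2}.\tag{13}$$
Together with (12), this proves the upper bound. ∎

*Proof of Corollary 1.* Condition on the ratings and apply the above argument to the single stream of item $m$, so that $M=1$. Multiply $H_{im}(\omega)$ by $e^{-\mathrm i\omega r_i}$, and minimize over distributions on $[-1,1]$. Lemma 1 applies to the translated function $g(\cdot-r_i)$, and the bound from Lemma 2 is unchanged. If $Nh<1$, subtract $r_i$ from the moving average. ∎

## Appendix B: Proof of the lower bound in Theorem 1

Let all learners have ability $0$ at all times $t\ge1$. Their current abilities can all be $0$, or all be $\min(v,B)e_1$, where $e_1$ is the first unit vector. The data have the same distribution in both cases, so the error is at least $cv$. If $\lambda>v^{-2\alpha/(1+\alpha)}$, then $\varepsilon\le2v$ and we are done. We may therefore assume $\lambda\le1/v$, and it remains to prove the bound $ch\lambda^{-\beta}$.

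### B.1. Two populations that fan out

Let $L\ge2$ now denote an even integer. With $j$ uniform on $\{0,\dots,L-1\}$, let $\nu_0$ be the distribution of $\cos(2j\pi/L)$ and $\nu_1$ that of $\cos((2j+1)\pi/L)$. Similar pairs are used by Kong and Valiant (2017). The moments of $\nu_0$ and $\nu_1$ of order below $L$ agree, because both grids integrate trigonometric polynomials of degree below $L$ exactly.

Let $f_0$ be the distance to the support of $\nu_0$ on $[-1,1]$, and zero elsewhere. This support contains $\pm1$, so $f_0$ is 1-Lipschitz. For $\phi=(2j+1)\pi/L$, concavity of the sine on $[0,\pi]$ gives $f_0(\cos\phi)\ge\sin(\pi/(2L))|\sin\phi|\ge\sin^2(\phi)/L$. Consequently,
$$0\le f_0\le\min(1,\pi/L),\qquad\int f_0\,d\nu_0=0,\qquad\int f_0\,d\nu_1\ge\frac1{2L}.\tag{14}$$

Suppose that $vL$ is bounded by a constant. Put
$$a=c_0(vL^\alpha)^{1/(1+2\alpha)}=c_0hL^{1-\beta},\qquad a_t=(a-vt^\alpha/6)_+.$$
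Then $\sum_{t\ge1}a_t^2\le a^2(6a/v)^{1/\alpha}=6^{1/\alpha}c_0^{2+1/\alpha}L$. Choose the constant $c_0\le B/2$ so small that
$$a\le\min\{B/6,\ 1/(3\bar w)\},\qquad9\bar w^2\sum_{t\ge1}a_t^2\le L/8.$$

Give one learner the trajectory $\theta(t)=\theta^\circ+za_te_1$. Fix the other trajectories and the randomization of the selection rule. Let $\ell_y(z)$ be the probability of the complete record $y$ of all responses. It is defined for all real $z$, and $\sum_y\ell_y(z)=1$. Let $U$ be the uniform distribution on $[-3,3]$.

**Lemma 3.** *For every record $y$,*
$$\Big|\int\ell_y\,d(\nu_1-\nu_0)\Big|\le\eta\int\ell_y\,dU,\qquad\eta=48e^{-L/2}.$$

*Proof.* The record determines the items. Thus $\ell_y$ is a constant times a product of logistic functions whose arguments are affine in $z$, with slopes at most $\bar wa_t$ in absolute value. For real $u$ and $|b|\le1$,
$$|\sigma(u+\mathrm ib)|\le\sigma(u)/\cos(b/2)\le\sigma(u)e^{b^2}.$$
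Hence $\ell_y$ is analytic on the strip $|\operatorname{Im}z|\le3$, where $|\ell_y(z)|\le e^{L/8}\ell_y(\operatorname{Re}z)$. The mean value property on discs of radius 1 gives
$$\max_{|z|=2}|\ell_y(z)|\le\frac1\pi\iint_{[-3,3]^2}|\ell_y|\le12e^{L/8}\int\ell_y\,dU.$$
The $j$th Taylor coefficient of $\ell_y$ at zero is at most $2^{-j}$ times this maximum. The terms with $j<L$ cancel, and the others contribute at most $4\cdot2^{-L}$ times the maximum. Finally, $2^{-L}e^{L/8}\le e^{-L/2}$. ∎

### B.2. Many cubes

We use Assouad's method (Tsybakov, 2009). Take $L=2\lceil C_3\lambda\rceil$, with $C_3$ so large, depending only on $M$, that $48L^Me^{\lambda-L/2}\le1/(4\pi)$. Then $vL$ is bounded, as B.1 requires.

Place $\min\{N,\lfloor B/a\rfloor^M\}$ cubes of side $2a$ with disjoint interiors in $[-B,B]^M$, and divide the learners evenly among them. Cube $q$ has centre $\theta^q$ and contains
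$$N_q\le1+N(2a/B)^M\le e^\lambda L^M$$
learners. Draw independent fair bits $\tau_q$. Given these bits, each learner in cube $q$ independently receives $Z_i\sim\nu_{\tau_q}$ and follows $\theta^q+Z_ia_te_1$. These trajectories satisfy (2).

Change $\tau_q$ from 0 to 1 by changing the distribution of one $Z_i$ at a time. Summing Lemma 3 over $y$ shows that the distribution of the data changes by at most $N_q\eta\le1/(4\pi)$ in total variation.

Write $\theta'$ for the last $M-1$ coordinates of $\theta$, and define
$$f_q(\theta)=\Big(af_0\big((\theta_1-\theta^q_1)/a\big)-|\theta'-(\theta^q)'|\Big)_+.$$
This function is $\sqrt2$-Lipschitz and vanishes outside the interior of cube $q$. Every signed sum of the $f_q$ is therefore $\sqrt2$-Lipschitz, and
$$\sqrt2\,W_1(\hat G,G)\ge\sum_q|\hat s_q-s_q|,\qquad s_q=\int f_q\,dG,\quad\hat s_q=\int f_q\,d\hat G.$$

Put $\Delta_q=N_qa/(NL)$. By (14), $s_q\in[0,\pi\Delta_q]$, so we may truncate $\hat s_q$ to this interval. Let $\mathbb E_b$ denote expectation given $\tau_q=b$. If $\tau_q=0$ then $s_q=0$, while $\mathbb E_1s_q\ge\Delta_q/2$. Hence
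$$\mathbb E_0|\hat s_q-s_q|+\mathbb E_1|\hat s_q-s_q|\ge\mathbb E_1s_q-(\mathbb E_1\hat s_q-\mathbb E_0\hat s_q)\ge\Delta_q/4.$$
Summing over $q$ gives $\mathbb E\,W_1(\hat G,G)\ge a/(8\sqrt2L)\ge ch\lambda^{-\beta}$. The worst case is at least as large as this average. ∎

## Appendix C: Proof of Theorem 2

We use the method of Lepski (1990). Let $v_j=2^{-j}$, with corresponding values $h_j$ and $\varepsilon_j$. Compute the estimate $\hat G_j$ tuned to $v_j$ for each $j\ge0$ with $Nh_j^M\ge1$ and $T\ge Cv_j^{-2/(1+\alpha)}$. Let $\mathcal B_j$ be the set of distributions on $[-B,B]^M$ within distance $D\varepsilon_j$ of $\hat G_j$. Report any element of the last non-empty intersection $\mathcal B_0\cap\dots\cap\mathcal B_j$.

Let $j^*$ be the largest index with $v_{j^*}\ge v$, so that $\varepsilon_{j^*}\le2\varepsilon$. For $j\le j^*$, condition (2) holds with $v_j$. For a large enough constant $D$, the set $\mathcal B_0$ always contains $G$, and (12) and (13) give
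$$\Pr(G\notin\mathcal B_j)\le C(Nh_j^M)^{-3/2},\qquad j\le j^*.$$
If $G$ lies in all these sets, the error is at most $2D\varepsilon_{j^*}$. If $\mathcal B_j$ is the first to miss $G$, the error is at most $2D\varepsilon_{j-1}\le Ch_j$. The expected error is therefore at most
$$C\varepsilon+C\sum_{j\le j^*}h_j(Nh_j^M)^{-3/2}\le C\varepsilon+Ch(Nh^M)^{-3/2}\le C\varepsilon.$$
The first inequality sums a geometric series, using $3M/2>1$. The second uses $Nh^M\ge1$. ∎

## Appendix D: Proof of Theorem 3

*Upper bound.* Present the reference items in rotation. Write $\psi(\theta_i(0))=\chi(x_i)$, where $\chi$ is three times continuously differentiable on $[0,1]^M$. Such a function exists, because $\theta_i(0)$ is a smooth function of $x_i$ on a neighbourhood of $\mathcal X$.

Let $n=\max\{2,\lceil(Nv^2)^{-1/(1+2\alpha)}\rceil\}$, so that $n\le2h^{-2}$. For each learner and reference item, put the last $n$ responses in one urn. Average the preceding $\lceil h^{-2}\rceil$ responses to obtain a pilot $z_i$, which satisfies $\mathbb E|z_i-x_i|^6\le Ch^6$. Take the second-order Taylor polynomial of $\chi$ at $z_i$, make the substitution of Step 2, and average over learners.

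Given $z_i$, a learner's term has expectation
$$\chi(x_i)+O(vn^\alpha+|z_i-x_i|^3).$$
Changing one response changes the term by $O(1/n)$, so its conditional variance is $O(1/n)$. The root mean squared error is thus at most $C\{vn^\alpha+h^3+(Nn)^{-1/2}\}$. Since $h^3\le v$, this is bounded by a constant times (7).

*Lower bound.* Choose an interior point $\theta^\circ$ and a unit vector $u$ along which $\psi$ has a non-zero derivative at $\theta^\circ$. Moving all learners after the last response gives the bound $cv$.

Next, let all learners follow $\theta^\circ\pm(a-vt^\alpha)_+u$ with a common sign, where $a=c_0hN^{-\alpha/(1+2\alpha)}$. The Kullback–Leibler divergence between responses with logits $s$ and $s'$ is at most $(s-s')^2/8$. By the chain rule, the divergence between the two data distributions is at most
$$\bar w^2Na^2(a/v)^{1/\alpha}=\bar w^2c_0^{2+1/\alpha}$$
under any selection rule. For small $c_0$, the total variation distance is at most $1/2$ by Pinsker's inequality, and the two targets differ by at least $ca$. The two-point bound completes the proof. ∎

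## Appendix E: Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Put $a=\min(vn^\alpha,B)$ and $a_t=(a-vt^\alpha)_+$. Compare a population in which everyone follows $\theta(t)=a_t$ with one in which everyone follows $\theta(t)=a_{(n+1-t)_+}$. The last $n$ success probabilities are the same in reverse order, so the counts have the same distribution. The current abilities are $a$ and $0$. The error is therefore at least $a/2$.

Now give the learners constant abilities with success probabilities $x^\circ+c_0Z_i$, where $[x^\circ-c_0,x^\circ+c_0]=\mathcal X$. Draw the $Z_i$ independently, either all from $\nu_0$ or all from $\nu_1$, with $L\in\{n+1,n+2\}$ even. Binomial probabilities are polynomials of degree $n$, so the counts again have the same distribution in both cases. By (14), the expected average of a fixed 1-Lipschitz function of ability differs by at least $c/n$. The error is therefore at least $c/n$.

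The larger of the two bounds is at least $cv^{1/(1+\alpha)}$ for every $n$. ∎

*Proof of Theorem 5.* For the upper bound, use moving averages of length $\lceil h^{-2}\rceil$. The responses minus their conditional success probabilities are martingale differences, so the calculation at the start of Appendix A still gives error $Ch$.

For the lower bound, use the construction of B.1 with $\theta^\circ=0$. Let $L$ be the smallest even integer for which
$$\eta=48e^{-L/2}\le\min\Big\{\frac1{8\pi},\ \frac{\min(v,B)}{12\bar w}\Big\}.$$
Then $L\le C\log(e/v)$, and $vL$ is bounded. Item selection uses only the learner's own history, so we can construct the learners independently. Let $y$ denote one learner's responses. Put $\mu_b=(\nu_b+U)/2$ and $p_b(y)=\int\ell_y\,d\mu_b$ for $b=0,1$. Lemma 3 shows that
$$\rho(y)=p_0(y)/p_1(y)\in[1-\eta,1+\eta]\quad\text{for every }y.$$

In the first population, $Z\sim\mu_0$ and $\theta(t)=Za_te_1$. The responses have distribution $p_0$.

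In the second population, we want $(Z,y)$ to have joint distribution $\mu_1(dz)\ell_y(z)\rho(y)$. Its response marginal is again exactly $p_0$. Under this joint distribution, consider the odds of a correct response at time $t$, given $Z$ and the earlier responses. They equal the odds for ability $Za_te_1$, multiplied by a ratio of two conditional averages of $\rho$. The logarithm $\gamma_t$ of this ratio is a function of $Z$ and the earlier responses, and $|\gamma_t|\le3\eta$.

We therefore realize the joint distribution by drawing $Z$ from its marginal and setting
$$\theta(t)=Za_te_1+\gamma_t\,\frac{w}{|w|^2}\quad(t\ge1),\qquad\theta(0)=Zae_1,$$
where $w$ is the weight vector of the item presented at time $t$. Since $|Z|\le3$, the first term satisfies (2) with $v/2$ and $B/2$. The second term has length at most $\min(v,B)/4$. Thus (2) holds, and the development is reactive.

The two populations produce identically distributed data. The function $f(\theta)=af_0(\theta_1/a)$ is 1-Lipschitz. By (14), the two values of $\mathbb E\int f\,dG$ differ by at least
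$$\frac a{4L}-\frac{\eta\pi a}L\ge\frac a{8L}.$$
Every estimator therefore has expected error at least $a/(16L)\ge ch\log^{-\beta}(e/v)$ in one of the two populations. ∎
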